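# Optimal Covariance Steering With Singular Boundary Covariances for Continuous-Time Linear Systems With Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic covariance steering when the initial and terminal covariances may be singular. The noise is an additive martingale that is active from the initial time and enters through an arbitrary channel. For time-invariant systems, controllable or not, we prove that every reachable terminal covariance has exactly one optimal control if and only if a Kalman-type rank condition holds. For a deterministic initial state, the condition says that the noise channel contains the control channel. For totally controllable time-varying systems, we determine the reachable covariances and all optimal controls. A uniquely solvable pair of matrix equations decides whether there is one optimal control, more than one, or none. For time-varying systems without controllability, we give a sufficient condition for existence and uniqueness at all reachable targets.

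## I. Introduction

Covariance steering asks for the cheapest control that moves the state covariance between two prescribed values in finite time. Chen, Georgiou, and Pavon solved the problem in closed form when noise and control share a channel [1], [3]. For different channels they obtained a sufficient condition consisting of coupled Riccati and Lyapunov equations [2]. Liu and Tsiotras [4, Theorem 2] proved that these equations have a unique solution, and that the optimal control exists and is unique, if the system is totally controllable and both boundary covariances are positive definite. They later added a state cost and scalar multiplicative noise [5], and weakened the controllability hypothesis [6]. These optimality results, like the recent works [7], [8], assume positive definite boundary covariances.

This assumption excludes a known initial state, as well as an exact constraint on part of the terminal state. We know of two earlier results on such data in continuous time with noise. For coinciding channels, Ciccone, Chen, Georgiou, and Pavon [9] construct an interpolation between singular covariances, which has infinite energy when the target is singular. For different channels, [4, Theorem 3] treats scalar systems with zero initial variance and a target below a certain threshold.

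*Contributions:* We allow both covariances to be singular, in any dimension and for any channels. The necessary and sufficient conditions below assume that some randomness is available from the initial time on (Assumption 1).

1. For time-invariant systems, we replace positive definiteness and controllability by a rank condition that is necessary and sufficient for existence and uniqueness at all reachable targets (Theorem 2).
2. For arbitrary time-varying systems, we give a sufficient condition for the same conclusion (Theorem 3).
3. Under a hypothesis weaker than total controllability, we characterize the reachable targets (Theorem 1) and all optimal controls (Theorem 4). We also characterize the initial covariances for which the conclusion of [4, Theorem 2] holds (Theorem 5).

Several ingredients have precedents. In discrete time, the terminal constraint has been relaxed to an inequality [10], randomized inputs have served as slack variables [11], and the noisy problem has been treated as a superposition of noise-free ones [12]. The noise-free case of Theorem 4 corresponds to optimal coupling of degenerate Gaussian measures [13], [14]. The relative degrees and normal form that we use are standard in disturbance decoupling [15].

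Section II states the problem, and Section III relaxes it. Section IV treats reachability, Section V optimality, and Section VI two examples. The longer arguments are collected in the Appendix.

## II. Problem Formulation

Let $\{\mathcal F_t\}$ be a complete, right-continuous filtration. On $[0,1]$, consider

$$dx=A(t)x\,dt+B(t)u\,dt+C(t)\,dm,\qquad x(t)\in\mathbb R^n. \tag{1}$$

Here $m$ is a càdlàg square-integrable martingale with $m(0)=0$ and $\mathbb E[m(t)m(t)^\top]=\int_0^tD(s)\,ds$. The initial state is $\mathcal F_0$-measurable, with mean zero and covariance $\Sigma_0\succeq0$.

A *control* is a progressively measurable process with $\mathbb E\int_0^1|u|^2dt<\infty$. Controls that agree almost everywhere are identified. A control is *admissible* if

$$\mathbb E[x(1)]=0,\qquad \mathbb E[x(1)x(1)^\top]=\Sigma_1\succeq0, \tag{2}$$

and $\Sigma_1$ is *reachable* if such a control exists. An *optimal* control minimizes

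$$J(u)=\mathbb E\int_0^1\big(x^\top Q(t)x+u^\top R(t)u\big)\,dt \tag{3}$$

among admissible controls. All coefficients are continuous, with $Q\succeq0$ and $R\succ0$. The system is *time-invariant* if $A,B,C,D,Q,R$ are constant.

This class of controls, used also in [8], contains the state-history feedbacks of [4]. Our optimal controls turn out to be state feedbacks. Statements of nonexistence refer to the class just defined.

The coupled equations of [2], [4], [5], for symmetric $\Pi$ and $A_\Pi=A-BR^{-1}B^\top\Pi$, are

$$\dot\Pi=-A^\top\Pi-\Pi A+\Pi BR^{-1}B^\top\Pi-Q, \tag{4}$$

$$\dot\Sigma=A_\Pi\Sigma+\Sigma A_\Pi^\top+CDC^\top,\qquad \Sigma(0)=\Sigma_0,\quad\Sigma(1)=\Sigma_1. \tag{5}$$

Let $L_0^2(\mathcal F_t)$ be the space of zero-mean, square-integrable, $\mathcal F_t$-measurable random variables. A random vector belongs to it if its components do. Put $d_0=\dim L_0^2(\mathcal F_0)$, which may be zero or infinite.

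**Assumption 1.** For every $t>0$, the space $L_0^2(\mathcal F_t)$ is infinite-dimensional.

This holds if $D$ does not vanish identically on any interval $[0,t]$, because disjoint increments of $m$ are uncorrelated. In particular, it holds for constant $D\ne0$. It does not restrict $C$.

**Assumption 2.** For every $t\in(0,1)$, the pair $(A,B)$ is controllable on $[0,t]$ and on $[t,1]$.

Total controllability, which means controllability on every subinterval, implies Assumption 2. Each assumption is used only where stated.

Replacing $B$ by $BR^{-1/2}$, we take $R=I$ from now on. We write $X^+$ for the pseudoinverse and $|\cdot|$ for the Euclidean or Frobenius norm.

## III. Convex Relaxation

Fix any solution $P$ of (4) on $[0,1]$, for instance the one with $P(1)=0$. The freedom to choose $P$ will matter in Section V-D. Let $\Phi$ be the transition matrix of $A_P$, and set

$$z(t)=\Phi(0,t)x(t),\quad w=u+B^\top Px,\quad \bar B=\Phi(0,t)B,\quad \bar C=\Phi(0,t)CD^{1/2},\quad W=\bar C\bar C^\top.$$

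The map $u\mapsto w$ is a bijection of controls, and

$$z(t)=M(t)+\int_0^t\bar Bw\,ds,\qquad M(t)=x(0)+\int_0^t\Phi(0,s)C\,dm. \tag{6}$$

The target becomes $\bar\Sigma_1=\Phi(0,1)\Sigma_1\Phi(0,1)^\top$. By Itô's formula for $x^\top Px$, the cost of an admissible control equals $\|w\|^2=\mathbb E\int_0^1|w|^2dt$ plus a constant. Define

$$N(t)=\int_0^t\bar B\bar B^\top ds,\qquad G(t)=\int_t^1\bar B\bar B^\top ds,\qquad G_0=G(0). \tag{7}$$

Feedback preserves controllability, so Assumption 2 says that $N,G\succ0$ on $(0,1)$.

If an admissible $w$ has nonzero mean, subtracting the mean preserves $z(1)$ and lowers the cost. We therefore work in the Hilbert space $\mathcal H$ of zero-mean controls. Write $\mathcal Lw=\int_0^1\bar Bw\,dt$ and $z^w=M(1)+\mathcal Lw$.

For $\eta\in L_0^2(\mathcal F_1)$, let $\eta_t=\mathbb E[\eta\mid\mathcal F_t]$, and let $d\eta$ denote integration against this martingale. An integral $\int_{[0,\tau]}\psi\,d\eta$ includes the term $\psi(0)\eta_0$, whereas $\int_0^\tau\psi\,d\eta$ does not. Conditioning and integration by parts give

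$$(\mathcal L^*\eta)(t)=\bar B(t)^\top\eta_t,\qquad \mathcal L\mathcal L^*\eta=\int_{[0,1]}G\,d\eta. \tag{8}$$

Suppose that $\operatorname{range}G(\tau)=\operatorname{range}G_0$. This holds for all small $\tau>0$, and for all $\tau<1$ under Assumption 2. Then $G^+$ is continuous on $[0,\tau]$. For $\eta\in L_0^2(\mathcal F_\tau)$ with values in $\operatorname{range}G_0$, put $h_\eta=\mathcal L^*\int_{[0,\tau]}G^+d\eta$. By (8) and the Itô isometry,

$$\mathcal Lh_\eta=\eta,\qquad \langle w,h_\eta\rangle=\mathbb E\Big[\eta^\top\int_{[0,\tau]}G^+\,d(\mathcal Lw)\Big]. \tag{9}$$

We now allow the terminal covariance to fall short of the target, and charge for the deficit. Define

$$\Delta_w=\bar\Sigma_1-\mathbb E[z^w(z^w)^\top],\qquad \hat J(w)=\|w\|^2+\operatorname{tr}(G_0^+\Delta_w),$$

$$\mathcal K=\{w\in\mathcal H:\ \Delta_w\succeq0,\ \operatorname{range}\Delta_w\subset\operatorname{range}G_0\}.$$

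A *relaxed minimizer* is a minimizer of $\hat J$ on $\mathcal K$. For $w,h\in\mathcal H$ and every real $\lambda$,

$$\Delta_{w+\lambda h}=(1-\lambda)\Delta_w+\lambda\Delta_{w+h}+\lambda(1-\lambda)\,\mathbb E[\mathcal Lh(\mathcal Lh)^\top], \tag{10}$$

$$\hat J(w+\lambda h)=(1-\lambda)\hat J(w)+\lambda\hat J(w+h)-\lambda(1-\lambda)\,\mathcal E(h), \tag{11}$$

where $\mathcal E(h)=\|h\|^2-\mathbb E[(\mathcal Lh)^\top G_0^+\mathcal Lh]$. The deterministic minimum-energy formula, applied to each path, shows that $\mathcal E\ge0$.

**Lemma 1.** *Suppose that $\mathcal K\neq\emptyset$.*

*(a) A relaxed minimizer exists.*

*(b) If every relaxed minimizer has zero deficit, then there is only one, and it is the unique optimal control.*

*(c) Under Assumption 1, $\Sigma_1$ is reachable, and the optimal controls are exactly the relaxed minimizers with zero deficit.*

*Proof.* By (10) and (11), the closed set $\mathcal K$ and the continuous function $\hat J$ are convex. Since $\hat J\ge\|w\|^2$ on $\mathcal K$, (a) follows.

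The admissible controls in $\mathcal H$ are the elements of $\mathcal K$ with zero deficit, and for them $\hat J=\|w\|^2$. In (b), let $w$ and $w+h$ be relaxed minimizers. Their midpoint is one too, so (10) gives $\mathcal Lh=0$ and (11) gives $\mathcal E(h)=0$. Hence $h=0$.

For (c), take $w\in\mathcal K$ and a small $\varepsilon>0$. By Assumption 1, some $\zeta\in L_0^2(\mathcal F_\varepsilon)$ has covariance $\Delta_w$ and is uncorrelated with both $z^w$ and $\int_\varepsilon^1\bar Bw\,dt$. The control

$$w+\bar B^\top G(\varepsilon)^+\zeta\,\mathbf 1_{\{t>\varepsilon\}}$$

has terminal state $z^w+\zeta$, so it is admissible. Its energy is $\|w\|^2+\operatorname{tr}(G(\varepsilon)^+\Delta_w)$, which tends to $\hat J(w)$ as $\varepsilon\to0$. Thus the original and relaxed infima agree. ∎

## IV. Reachability of a Singular Covariance

Let Assumption 2 hold. Let the columns of $V\in\mathbb R^{n\times r}$ and of $U$ be orthonormal bases of the range and kernel of $\bar\Sigma_1$. We take $V=I$ if $\Sigma_1\succ0$, and allow empty matrices. For $t<1$, put

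$$\Gamma=V^\top G^{-1}V,\qquad \Psi=U(U^\top GU)^{-1}U^\top=G^{-1}-G^{-1}V\Gamma^{-1}V^\top G^{-1}. \tag{12}$$

The last equality holds because $G^{1/2}U$ and $G^{-1/2}V$ span orthogonal complements.

**Theorem 1.** *Under Assumptions 1 and 2, a matrix $\Sigma_1\succeq0$ is reachable from $\Sigma_0\succeq0$ if and only if*

$$\int_0^1\operatorname{tr}(\Psi W)\,dt<\infty. \tag{13}$$

*For a time-invariant system, with $H=CD^{1/2}$, this is equivalent to*

$$\operatorname{range}A^kH\subset\operatorname{range}[\Sigma_1,\ B,\ AB,\ \dots,\ A^{k-1}B],\qquad k=0,\dots,n-1, \tag{14}$$

*where the right side is $\operatorname{range}\Sigma_1$ for $k=0$.*

*Proof.* The affine space $\mathcal A=\{w\in\mathcal H:U^\top z^w=0\}$ contains $\mathcal K$. Let $w\in\mathcal A$, $\tau<1$, and $\eta=\int_0^\tau\Psi\,dM$. Since $\Psi G\Psi=\Psi$ and $\eta^\top z^w=0$,

$$\|\mathcal L^*\eta\|^2=\int_0^\tau\operatorname{tr}(\Psi W)\,dt=\mathbb E[\eta^\top M(1)]=-\langle\mathcal L^*\eta,w\rangle.$$

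The integral is therefore at most $\|w\|^2$, and (13) is necessary.

For the converse, let $g_0\in L_0^2(\mathcal F_0)$, and let $\psi$ be deterministic with $\int_0^1|G^{1/2}\psi\bar C|^2dt<\infty$. For $t<1$, set

$$g(t)=g_0+\int_0^t\psi\,dM,\qquad w=-\bar B^\top g. \tag{15}$$

By Fubini's theorem, $\|w\|^2=\mathbb E[g_0^\top G_0g_0]+\int_0^1|G^{1/2}\psi\bar C|^2dt<\infty$. Moreover,

$$\mathbb E[z^w\mid\mathcal F_t]=z(t)-G(t)g(t)=x(0)-G_0g_0+\int_0^t(I-G\psi)\,dM. \tag{16}$$

This tends to $z^w$ as $t\to1$, because $z$ is mean-square continuous.

Assume (13). Take $g_0=G_0^{-1}x(0)$, with $\psi=G^{-1}$ on $(0,\tau]$ and $\psi=\Psi$ afterwards. Then $z^w=\int_\tau^1(I-G\Psi)\,dM$. Hence $w\in\mathcal A$, and $\mathbb E|z^w|^2\to0$ as $\tau\to1$. Consequently,

$$V^\top\Delta_wV\succ0\quad\text{for some }w\in\mathcal A. \tag{17}$$

This $w$ lies in $\mathcal K$, so Lemma 1(c) applies. The equivalence with (14) is proved in the Appendix. ∎

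For time-invariant systems we use the relative degrees

$$k(v)=\min\{i\ge0:v^\top A^iB\ne0\},\qquad j(v)=\min\{i\ge0:v^\top A^iH\ne0\}.$$

Each is either less than $n$ or infinite. Variation of constants gives

$$\Phi(s,t)=e^{A(s-t)}-\int_t^se^{A(s-\sigma)}BB^\top P(\sigma)\Phi(\sigma,t)\,d\sigma.$$

Hence, for every choice of $P$,

$$v^\top\Phi(s,t)=v^\top e^{A(s-t)}+O\big(|s-t|^{k(v)+1}\big), \tag{18}$$

with no error term if $k(v)=\infty$.

## V. Optimal Control of the State Covariance

Our main result identifies the exact hypothesis for existence and uniqueness in the time-invariant case.

**Theorem 2.** *Let the system be time-invariant, let Assumption 1 hold, and let $\Sigma_0\succeq0$ and $H=CD^{1/2}$. The following are equivalent.*

*(i) Every reachable $\Sigma_1\succeq0$ has exactly one optimal control.*

*(ii) For $k=0,\dots,n-1$,*

$$\operatorname{range}A^kB\subset\operatorname{range}[\Sigma_0,\ H,\ AH,\ \dots,\ A^kH]. \tag{19}$$

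*When they hold, the optimal control is a linear state feedback, possibly with unbounded gain. If $(A,B)$ is controllable, they are also equivalent to each of the following.*

*(iii) Every $\Sigma_1\succ0$ has exactly one optimal control.*

*(iv) For every $\Sigma_1\succ0$, equations (4), (5) have a solution on $[0,1]$.*

*The solution in (iv) is then unique, and the optimal control is $u=-R^{-1}B^\top\Pi x$.*

Condition (19) does not involve $Q$ or $R$. It is automatic when $\Sigma_0\succ0$. For $\Sigma_0=0$, it reduces to $\operatorname{range}B\subset\operatorname{range}H$. We prove Theorem 2 in Section V-D, after three results on time-varying systems.

### A. Existence and Uniqueness Without Controllability

The next result needs neither Assumption 1 nor Assumption 2.

**Theorem 3.** *Suppose that, for every $v\in\ker\Sigma_0$ with $G_0v\ne0$ and every $\tau\in(0,1]$,*

$$\int_0^\tau\frac{|\bar C(t)^\top v|^2}{|N(t)v|^2}\,dt=\infty, \tag{20}$$

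*where $0/0=0$. Then every reachable $\Sigma_1\succeq0$ has exactly one optimal control. It satisfies $u(t)=K(t)x(t)$ almost everywhere, for a deterministic, possibly unbounded $K$.*

*Proof.* By Lemma 1(b), existence and uniqueness follow if no relaxed minimizer $w$ has $\Delta_w\ne0$. Suppose that one does. Choose $a\ne0$ with $aa^\top\preceq\Delta_w$. Then $a=G_0v$ for $v=G_0^+a$. Fix $\tau>0$ with $\operatorname{range}G(\tau)=\operatorname{range}G_0$.

We perturb $w$ by rotating part of the deficit into the terminal state. Let $\eta\in L_0^2(\mathcal F_\tau)$ be a scalar of unit variance that is uncorrelated with $c^\top M(\tau)$ for all $c\in\ker G_0$. For these $c$ we have $c^\top z^w=c^\top M(1)$, so $b=\mathbb E[z^w\eta]$ lies in $\operatorname{range}G_0$. The control

$$w+\sin\theta\;h_{a\eta}+(\cos\theta-1)\,h_{b\eta}$$

has terminal state $(z^w-b\eta)+(a\sin\theta+b\cos\theta)\eta$. The two summands are uncorrelated, so its deficit is

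$$\Delta_w-aa^\top+(a\cos\theta-b\sin\theta)(a\cos\theta-b\sin\theta)^\top.$$

This control therefore lies in $\mathcal K$ for every $\theta$. Differentiating $\hat J$ at $\theta=0$ gives $\langle w,h_{a\eta}\rangle=v^\top b$.

Put $\zeta=\mathcal Lw$. By (9), the random variable

$$\int_{[0,\tau]}a^\top G^+d\zeta-v^\top\zeta_\tau-v^\top M(\tau)$$

is orthogonal to every such $\eta$. It therefore equals $c^\top M(\tau)$ for some $c\in\ker G_0$.

On $[0,\tau]$, the matrix $GG^+$ projects onto $\operatorname{range}G_0$, where $\zeta$ takes its values. Also, $a^\top G^+-v^\top GG^+=v^\top NG^+$. Replace $v$ by $v+c$, which changes neither $Nv$ nor $G_0v$. After conditioning, we obtain

$$v^\top M(t)=\int_{[0,t]}v^\top NG^+d\zeta,\qquad 0\le t\le\tau.$$

Since $N(0)=0$, it follows that $v\in\ker\Sigma_0$. Comparing variances of increments gives, for a constant $\kappa$, the inequality of measures

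$$|\bar C^\top v|^2\,dt\le\kappa\,|Nv|^2\,d\,\mathbb E|\zeta_t|^2\quad\text{on }(0,\tau].$$

Divide by $|Nv|^2+\delta$, integrate, and let $\delta\downarrow0$. The integral in (20) is at most $\kappa\,\mathbb E|\zeta|^2$, a contradiction.

The feedback form is proved in the Appendix. ∎

**Remark 1.** Since $N(t)=O(t)$, the hypothesis of Theorem 3 holds whenever $\Sigma_0+C(0)D(0)C(0)^\top\succ0$.

### B. All Optimal Controls for Given Boundary Covariances

We use the notation of Section IV, and put

$$\chi=V^\top G_0^{-1}x(0),\qquad T=\mathbb E[\chi\chi^\top].$$

For an $r\times r$ matrix $Z\succeq0$ and $t\in(0,1)$, define

$$F_Z(t)=\big(Z+\Gamma(t)-\Gamma(0)\big)^{-1}V^\top G(t)^{-1},\qquad \Pi_Z=G^{-1}(I-VF_Z).$$

The inverses exist because $0\prec G(t)\prec G_0$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\Sigma_0,\Sigma_1\succeq0$, and suppose (13).*

*(a) Exactly one pair of $r\times r$ matrices $Z,S\succeq0$ satisfies*

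$$ZSZ=T,\qquad S+\int_0^1F_ZWF_Z^\top dt=V^\top\bar\Sigma_1V. \tag{21}$$

*(b) The matrix $\Pi=P+\Phi(0,t)^\top\Pi_Z\Phi(0,t)$ solves (4) on $(0,1)$, and every optimal control satisfies $u=-R^{-1}B^\top\Pi x$.*

*(c) The optimal controls correspond bijectively to the random vectors $\zeta\in L_0^2(\mathcal F_0)$ that are uncorrelated with $\chi$ and have covariance $S-SZT^+ZS$. In particular, there is*

- *exactly one optimal control if $\operatorname{rank}S=\operatorname{rank}T$;*
- *more than one if $\operatorname{rank}T<\operatorname{rank}S\le d_0$;*
- *none if $\operatorname{rank}S>d_0$.*

*(d) If $\Sigma_1\succ0$, then (4), (5) have a solution on the closed interval $[0,1]$ if and only if $Z\succ0$. That solution is unique.*

The proof is given in the Appendix. It shows that $S$ is the covariance of $\mathbb E[V^\top z(1)\mid\mathcal F_0]$ under any optimal control. Existence fails precisely when $\mathcal F_0$ carries too little randomness to produce this covariance. When uniqueness fails, all optimal controls obey the same feedback law, but the closed-loop equation has several solutions.

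**Remark 2.** If $\Sigma_0,\Sigma_1\succ0$, then $T\succ0$ and hence $Z\succ0$. This recovers [4, Theorem 2]. Assumption 1 is then unnecessary: the proof shows that every relaxed minimizer has zero deficit, so Lemma 1(b) applies.

**Remark 3.** Let $n=1$, $\Sigma_0=0$, and $Q=P=0$. The threshold in [4, Theorem 3] is the target given by (21) with $Z=S=0$. If it is positive and finite, Theorem 4 settles the larger targets. At the threshold there is exactly one optimal control. Above it there is none if $d_0=0$, and more than one otherwise.

### C. Exact Condition on the Initial Covariance

**Theorem 5.** *Let Assumptions 1 and 2 hold, fix $\Sigma_0\succeq0$, and take $V=I$. The following are equivalent.*

*(i) Every $\Sigma_1\succ0$ has exactly one optimal control.*

*(ii) For every $\Sigma_1\succ0$, equations (4), (5) have a solution on $[0,1]$.*

*(iii) No singular $Z\succeq0$ satisfies*

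$$\operatorname{range}T\subset\operatorname{range}Z,\qquad\int_0^1|F_Z\bar C|^2dt<\infty. \tag{22}$$

*Proof.* Every solution of (21) satisfies (22), so (iii) implies (ii) by Theorem 4(d). If (ii) holds, then $Z\succ0$ and $\operatorname{rank}S=\operatorname{rank}T$, which gives (i).

Suppose that (iii) fails, and take $Z\succeq0$ of least rank satisfying (22). Put

$$S=Z^+TZ^++I-Z^+Z,\qquad\bar\Sigma_1=S+\int_0^1F_ZWF_Z^\top dt.$$

Then $ZSZ=T$ and $\operatorname{rank}S>\operatorname{rank}T$. By Theorem 4(c), this target violates (i), provided that it is positive definite.

Suppose that $\bar\Sigma_1c=0$ with $c\ne0$. Then $Sc=0$, $c\in\operatorname{range}Z$, and $c^\top F_Z\bar C=0$. The matrix

$$Z'=Z-\frac{cc^\top}{c^\top Z^+c}$$

is positive semidefinite and has smaller rank than $Z$. It satisfies $Z'SZ'=T$. Also, $(Z'-Z)F_Z\bar C=0$ implies $F_{Z'}\bar C=F_Z\bar C$. Thus $Z'$ satisfies (22), contradicting the choice of $Z$. ∎

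### D. Proof of the Rank Criterion

Necessity rests on the following lemma. If the control reaches an output before the noise does, some Riccati feedback suppresses the noise in that output to high order.

**Lemma 2.** *Let the system be time-invariant, and let $k=k(v)<j(v)$. Then (4) has a solution $P$ on $[0,1]$ for which $v^\top\Phi(0,t)H=O(t^{2k+2})$ as $t\to0$.*

The proof is given in the Appendix.

*Proof of Theorem 2.* Condition (19) fails if and only if some $v\in\ker\Sigma_0$ has $k(v)<j(v)$. Indeed, such a $v$ violates (19) at $k=k(v)$. Conversely, take the least $k$ at which (19) fails, and a vector $v$ orthogonal to its right side with $v^\top A^kB\ne0$. Minimality gives $v^\top A^iB=0$ for $i<k$, so $k(v)=k<j(v)$.

*Sufficiency.* Assume (19), and let $v\in\ker\Sigma_0$ with $G_0v\ne0$. By (18), $k=k(v)$ is finite, and so $j=j(v)\le k$. Again by (18), $|\bar C^\top v|$ is of exact order $t^j$, while $|Nv|=O(t^{k+1})$. Thus (20) holds, and Theorem 3 gives (i) and the feedback form.

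If $(A,B)$ is controllable, every $\Sigma_1\succ0$ is reachable by Theorem 1. Hence (iii) holds, and the remaining assertions follow from Theorems 4 and 5.

*Necessity.* Let $v\in\ker\Sigma_0$ satisfy $k=k(v)<j(v)$, and choose $P$ by Lemma 2. By (18), $\nu(t)=v^\top N(t)v$ is positive for $t>0$ and of exact order $t^{2k+1}$. Therefore $v^\top\bar C/\nu$ is bounded. Define

$$\nu_1=\nu(1),\qquad a=G_0v,\qquad \alpha=\int_0^1\frac{v^\top dM}{\nu},\qquad w^\circ=\mathcal L^*(v\alpha),\qquad z^\circ=z^{w^\circ}.$$

Since $v^\top x(0)=0$, equation (8) gives

$$v^\top z^\circ=\int_0^1\nu\,d\alpha+\int_0^1(\nu_1-\nu)\,d\alpha=\nu_1\alpha. \tag{23}$$

Take the target $\bar\Sigma_1=\mathbb E[z^\circ(z^\circ)^\top]+aa^\top$. Then $w^\circ\in\mathcal K$, so the target is reachable by Lemma 1(c).

The matrix $Z=G_0^+-G_0^+aa^\top G_0^+/\nu_1$ satisfies $Z\succeq0$ and $Za=0$. On $\mathcal K$ we have

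$$\operatorname{tr}(G_0^+\Delta_w)=\operatorname{tr}(Z\Delta_w)+v^\top\Delta_wv/\nu_1.$$

Expand $\hat J$ at $w=w^\circ+h\in\mathcal K$ using this identity. By (23), the terms linear in $h$ outside the trace cancel, leaving

$$\hat J(w)-\hat J(w^\circ)=\Big(\|h\|^2-\frac{\mathbb E[(v^\top\mathcal Lh)^2]}{\nu_1}\Big)+\operatorname{tr}(Z\Delta_w).$$

Both terms are nonnegative, the first by the Cauchy–Schwarz inequality in time. Hence $w^\circ$ is a relaxed minimizer.

Suppose that an optimal control $w^\circ+h$ exists. By Lemma 1(c), it is a relaxed minimizer. Equality in the Cauchy–Schwarz inequality gives $h=\bar B^\top v\,\eta$ for a scalar random variable $\eta$. The two deficits differ, so $s=\mathbb E\eta^2>0$.

Now $\mathcal Lh=a\eta$ and $\mathcal E(h)=0$. By (11), $\hat J$ is constant on the line $w^\circ+\lambda h$, and by (10),

$$\Delta_{w^\circ+\lambda h}=(1-\lambda)(1+\lambda s)\,aa^\top.$$

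The value $\lambda=-1/s$ yields a second optimal control. Thus (i) fails.

Finally, let $(A,B)$ be controllable and $V=I$. Then $Z=G_0^{-1}-vv^\top/\nu_1$ has kernel $\mathbb Ra$, and $Ta=G_0^{-1}\Sigma_0v=0$. Moreover,

$$F_Z=(I-Gvv^\top/\nu_1)^{-1}=I+Gvv^\top/\nu,$$

so $F_Z\bar C$ is bounded. This singular $Z$ satisfies (22). By Theorem 5, (iii) and (iv) fail. ∎

## VI. Examples

In both examples $Q=0$, $R=I$, and $m$ is a scalar Wiener process independent of $x(0)$. The filtration is the usual augmentation of the one they generate.

First consider the oscillator

$$dx_1=x_2\,dt+dm,\qquad dx_2=(-x_1+u)\,dt.$$

It is controllable, and its uncontrolled covariance is positive definite at every $t>0$. Nevertheless, by (19), the conclusion of [4, Theorem 2] holds for all $\Sigma_1\succ0$ if and only if $x_2(0)$ has positive variance. By (14), the reachable singular targets are exactly $\operatorname{diag}(s,0)$ with $s>0$. Each has a unique optimal control when $x_2(0)$ has positive variance.

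Next consider

$$dx_1=u_1\,dt+dm,\qquad dx_2=u_2\,dt,\qquad x(0)=0,$$

with $\Sigma_1\succ0$ and $P=0$. Here $T=0$, $d_0=0$, and $F_Z=((1-t)Z+tI)^{-1}$.

If $Zv=0$, then $v^\top F_Z\bar C=v_1/t$, which is square-integrable only if $v_1=0$. A solution of (21) with singular $Z$ must therefore have the form

$$Z=\operatorname{diag}(\gamma,0),\qquad S=\operatorname{diag}(0,s),\qquad\Sigma_1=\operatorname{diag}(1/\gamma,s),\qquad\gamma,s>0.$$

Conversely, all these matrices solve (21). Thus every $\Sigma_1\succ0$ is reachable, but an optimal control exists if and only if $\Sigma_1$ is not diagonal.

## VII. Concluding Remarks

For controllable time-invariant systems satisfying Assumption 1, one comparison governs both endpoints. A target is reachable exactly when the control precedes the noise, in the sense that $k(v)<j(v)$, for every nonzero $v\in\ker\Sigma_1$. All reachable targets have a unique optimal control exactly when this happens for no $v\in\ker\Sigma_0$.

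For time-varying systems that violate Assumption 2, we have obtained only a sufficient condition. An exact condition for those systems, and singular boundary data under multiplicative noise, are left open.

## Appendix

### Proof of the rank test in Theorem 1

By taking orthogonal complements, (14) says that $k(v)<j(v)$ for every nonzero $v\in\ker\Sigma_1$. Note that $\ker\bar\Sigma_1=\Phi(1,0)^\top\ker\Sigma_1$, and that $\Psi$ is unchanged if $U$ is replaced by any basis of this space. Write $\bar v=\Phi(1,0)^\top v$ and $\delta=1-t$.

Suppose that some nonzero $v\in\ker\Sigma_1$ has $j=j(v)\le k=k(v)$. By (18), for small $\delta$,

$$\operatorname{tr}(\Psi W)\ge\frac{\bar v^\top W\bar v}{\bar v^\top G\bar v}\ge c\,\delta^{2j-2k-1},\qquad c>0.$$

So (13) fails.

Conversely, assume (14). Choose a basis $\{v_i\}$ of $\ker\Sigma_1$ adapted to the nested subspaces $\{v\in\ker\Sigma_1:k(v)\ge l\}$, and put $k_i=k(v_i)$. The functions $s\mapsto s^{k_i}v_i^\top A^{k_i}B/k_i!$ on $[0,1]$ are then linearly independent.

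Let $U$ have columns $\delta^{-k_i-1/2}\bar v_i$. By (18), $U^\top GU$ converges to the positive definite Gram matrix of these functions, while $U^\top WU=O(\delta)$. Thus the integrand in (13) is bounded. ∎

### Proof of the feedback form in Theorem 3

Let $w$ be the unique optimal control, $z$ its state, and $\bar\Sigma(t)$ the covariance of $z(t)$. Fix $t$. Let $\mathcal Y$ be the orthogonal complement in $L_0^2(\mathcal F_t)$ of the components of $z(t)$. Let $\mathcal S$ be the isometry of $L^2$ that equals $-1$ on $\mathcal Y$ and $+1$ on $\mathcal Y^\perp$, applied componentwise.

The map $\mathcal S$ preserves $L_0^2(\mathcal F_s)$ for $s\ge t$, and it fixes $z(t)$ and $M(1)-M(t)$. Replacing $w(s)$ by $\mathcal Sw(s)$ for $s>t$ therefore gives a control with the same energy and terminal state $\mathcal Sz(1)$. This control is optimal, so it equals $w$. Hence, for almost every $s>t$,

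$$\mathbb E[w(s)\mid\mathcal F_t]=\mathbb E[w(s)z(t)^\top]\,\bar\Sigma(t)^+z(t). \tag{24}$$

Choose a countable dense subset of each level set of $\operatorname{rank}\bar\Sigma(t)$. All but countably many $s$ are limits from the left of chosen times $t_i$ with $\operatorname{rank}\bar\Sigma(t_i)=\operatorname{rank}\bar\Sigma(s)$. Along such a sequence, $z(t_i)\to z(s)$ in mean square and $\bar\Sigma(t_i)^+\to\bar\Sigma(s)^+$.

By Lebesgue differentiation from the left, $w(s)$ is $\mathcal F_{s-}$-measurable for almost every $s$. Passing to the limit in (24) gives

$$w(s)=\mathbb E[w(s)z(s)^\top]\,\bar\Sigma(s)^+z(s)$$

for almost every $s$. Thus $u=w-B^\top Px$ is a linear state feedback. ∎

### Proof of Theorem 4

*Step 1: A multiplier exists.* We use the following form of the Lagrange multiplier theorem [16, Sec. 8.3]. Let $f$ be a real convex function on a convex set. Let $\varphi$ be a symmetric-matrix-valued map on that set, concave in the Loewner order and positive definite at some point. If $\inf\{f:\varphi\succeq0\}$ is finite, then it equals $\inf(f-\operatorname{tr}(Z\varphi))$ for some $Z\succeq0$.

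Here $\mathcal K=\{w\in\mathcal A:V^\top\Delta_wV\succeq0\}$. For $w\in\mathcal A$ and $Z\succeq0$, put $y=V^\top z^w$, $\Lambda=Z-\Gamma(0)$, and

$$\ell_Z(w)=\hat J(w)-\operatorname{tr}(ZV^\top\Delta_wV)=\|w\|^2+\mathbb E[y^\top\Lambda y]+\text{const}.$$

This function is convex by (10) and (11). Call $(w,Z)$ a *saddle pair* if $w\in\mathcal K$, $ZV^\top\Delta_wV=0$, and $w$ minimizes $\ell_Z$ on $\mathcal A$.

By (17), Lemma 1(a), and the multiplier theorem, a saddle pair exists. Since $\ell_Z\le\hat J$ on $\mathcal K$, the first member of any saddle pair is a relaxed minimizer, and it can be replaced by any other relaxed minimizer.

*Step 2: Stationarity.* An element $w\in\mathcal A$ minimizes $\ell_Z$ if and only if

$$\langle w,h\rangle+\mathbb E[y^\top\Lambda V^\top\mathcal Lh]=0\quad\text{whenever }U^\top\mathcal Lh=0.$$

Each such $h$ is the limit, as $\tau\to1$, of $h^\tau(t)=\mathbb E[h(t)\mid\mathcal F_\tau]$. In turn, $h^\tau$ differs by an element of $\ker\mathcal L$ from $h_{V\eta}$, for some $\eta\in L_0^2(\mathcal F_\tau)$. By (9) and $\mathcal Lw=Vy-M(1)$, stationarity is therefore equivalent to $w\perp\ker\mathcal L$ together with

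$$\Lambda y_\tau+\int_{[0,\tau]}\Gamma\,dy=\int_{[0,\tau]}V^\top G^{-1}dM,\qquad0\le\tau<1. \tag{25}$$

The matrix $\Lambda+\Gamma$ is invertible on $(0,1)$. Moreover, $y_t\to y_0$ as $t\downarrow0$ and $y_t\to y$ as $t\uparrow1$, in mean square. Hence (25) is equivalent to

$$Zy_0=\chi,\qquad\int_0^1|F_Z\bar C|^2dt<\infty,\qquad y=y_0+\int_0^1F_Z\,dM. \tag{26}$$

*Step 3: Construction of the minimizers of $\ell_Z$.* Let $Z\succeq0$ and $y_0\in L_0^2(\mathcal F_0)$ satisfy the first two conditions in (26). By (12),

$$\Pi_Z-\Psi=G^{-1}V\Gamma^{-1}\Lambda F_Z,\qquad\text{so}\qquad |G^{1/2}(\Pi_Z-\Psi)\bar C|=|\Gamma^{-1/2}\Lambda F_Z\bar C|.$$

Since $\Gamma\succeq\Gamma(0)\succ0$ and (13) holds, $G^{1/2}\Pi_Z\bar C$ is square-integrable. Thus (15), with $\psi=\Pi_Z$ and $g_0=G_0^{-1}(x(0)-Vy_0)$, defines a control $w[Z,y_0]$.

By (16), this control lies in $\mathcal A$ and satisfies (26). It is the limit of $-\mathcal L^*g(\tau)$ as $\tau\to1$, so it is orthogonal to $\ker\mathcal L$. A control orthogonal to $\ker\mathcal L$ is determined by its terminal state. The minimizers of $\ell_Z$ on $\mathcal A$ are therefore exactly the controls $w[Z,y_0]$, and distinct $y_0$ give distinct controls.

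We have $V^\top g_0=\Lambda y_0$ and $V^\top\Pi_Z=\Lambda F_Z$, so $V^\top g(t)=\Lambda y_t$. Equation (16) reads $z(t)=Vy_t+Gg(t)$. Multiplying by $V^\top G^{-1}$ gives $y_t=F_Zz(t)$, and then $g=\Pi_Zz$ on $(0,1)$. Hence

$$w[Z,y_0]=-\bar B^\top\Pi_Zz.$$

The matrix $\Pi_Z$ is symmetric, and differentiation gives

$$\dot\Pi_Z=(I-VF_Z)^\top G^{-1}\bar B\bar B^\top G^{-1}(I-VF_Z)=\Pi_Z\bar B\bar B^\top\Pi_Z. \tag{27}$$

Under the substitution in (b), equation (27) is equivalent to (4).

*Step 4: Proof of (a).* Let $(w,Z)$ be a saddle pair, so that $w=w[Z,y_0]$. Define $S$ by the second equation of (21). Then

$$V^\top\Delta_wV=S-\mathbb E[y_0y_0^\top]. \tag{28}$$

It follows that $S\succeq0$ and $ZSZ=\mathbb E[\chi\chi^\top]=T$. So (21) has a solution.

Conversely, let $(Z,S)$ solve (21), and put $\hat y=SZT^+\chi$. Then $Z\hat y=\chi$, and

$$\hat\Delta:=S-\mathbb E[\hat y\hat y^\top]=S-SZT^+ZS$$

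is the generalized Schur complement of $T$ in

$$\begin{bmatrix}T&ZS\\SZ&S\end{bmatrix}=\begin{bmatrix}Z\\I\end{bmatrix}S\begin{bmatrix}Z&I\end{bmatrix}.$$

Thus $\hat\Delta\succeq0$ and $\operatorname{rank}\hat\Delta=\operatorname{rank}S-\operatorname{rank}T$. Since $Z\hat\Delta Z=0$, we also have $Z\hat\Delta=0$. By (28), $(w[Z,\hat y],Z)$ is a saddle pair.

If $(Z',S')$ is another solution, then one relaxed minimizer $w$ forms a saddle pair with both $Z$ and $Z'$. Subtracting the two versions of (25) gives $(Z-Z')y=0$. Also, $(Z-Z')V^\top\Delta_wV=0$. Therefore $(Z-Z')V^\top\bar\Sigma_1V=0$. The last factor $V^\top\bar\Sigma_1V$ is invertible, so $Z=Z'$ and $S=S'$.

*Step 5: Proof of (b) and (c).* By Lemma 1(c) and (28), the optimal controls are exactly the controls $w[Z,y_0]$ with $Zy_0=\chi$ and $\mathbb E[y_0y_0^\top]=S$. Together with Step 3, this proves (b).

For such $y_0$, we have $\mathbb E[y_0\chi^\top]=SZ$. Hence $\zeta=y_0-\hat y$ is uncorrelated with $\chi$ and has covariance $\hat\Delta$. Conversely, any such $\zeta$ satisfies $Z\zeta=0$, so $y_0=\hat y+\zeta$ has the required properties.

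The variables in $L_0^2(\mathcal F_0)$ that are uncorrelated with $\chi$ form a space of dimension $d_0-\operatorname{rank}T$. Thus $\zeta$ exists if and only if $\operatorname{rank}S\le d_0$. It is unique if $\hat\Delta=0$, and otherwise $-\zeta$ is a second choice.

*Step 6: Proof of (d).* Here $V=I$, $F_Z=(I+G\Lambda)^{-1}$, and $\Pi_Z=\Lambda F_Z$. If $Z\succ0$, these matrices extend to $[0,1]$, and $F_Z(t)$ is the closed-loop transition matrix from $t$ to $1$. Since $F_Z(0)=Z^{-1}G_0^{-1}$, the terminal covariance is

$$Z^{-1}TZ^{-1}+\int_0^1F_ZWF_Z^\top dt.$$

Thus, for $Z\succ0$, the boundary conditions in (5) are equivalent to (21).

Conversely, let $\bar\Pi$ be a symmetric solution of $\dot{\bar\Pi}=\bar\Pi\bar B\bar B^\top\bar\Pi$ on $[0,1]$. Put $\Lambda=\bar\Pi(1)$, and let $\dot X=-\bar B\bar B^\top\bar\Pi X$ with $X(1)=I$. Then $\bar\Pi X$ is constant, so $X=I+G\Lambda$.

Since $X$ is invertible, $G^{-1}+\Lambda$ is nonsingular on $[0,1)$. It is positive definite near $t=1$, and hence on all of $[0,1)$. Therefore $\bar\Pi=\Pi_Z$ with $Z=G_0^{-1}+\Lambda\succ0$. Part (a) now gives (d). ∎

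### Proof of Lemma 2

*Coordinates.* The rows $v^\top A^i$, $0\le i\le k$, are linearly independent. To see this, multiply a linear relation successively by $B,AB,\dots,A^kB$. If $n=k+1$, then $H=0$ and any $P$ will do.

Otherwise, use $v^\top A^ix$ as coordinates numbered $0,\dots,k$. The vector $b=BB^\top(A^\top)^kv$ has vanishing coordinates $0,\dots,k-1$, and its coordinate $k$ is $\beta=|v^\top A^kB|^2>0$. Choose the remaining coordinates, denoted collectively by $*$, to vanish on $b$. Equation (4) keeps its form under this change. In the new coordinates:

- for $i<k$, row $i$ of $A$ has a one in position $i+1$ and zeros elsewhere;
- $BB^\top=\operatorname{diag}(0,\dots,0,\beta,\Xi)$ for some $\Xi\succeq0$;
- rows $0,\dots,k$ of $H$ vanish.

Write $\pi_i=P_{i*}$, $Y=P_{**}$, and $\rho=A_{k*}-\beta\pi_k$. The block column $*$ of $A_P$ consists of zeros in rows $i<k$, followed by $\rho$ and $A_{**}-\Xi Y$. From $\dot P=-A^\top P-PA_P-Q$ we obtain, for $1\le i\le k$,

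$$\dot\pi_i=-\pi_{i-1}-A_{ki}\pi_k-A_{*i}^\top Y-P_{ik}\rho-\pi_i(A_{**}-\Xi Y)-Q_{i*}, \tag{29}$$

and

$$\dot Y=-A_{k*}^\top\pi_k-A_{**}^\top Y-\pi_k^\top\rho-Y(A_{**}-\Xi Y)-Q_{**}. \tag{30}$$

The remaining entries of $P$ enter these equations only when multiplied by $\rho$.

*Choice of $P(0)$.* Put $\hat\pi_k=A_{k*}/\beta$. Near $t=0$, let $\hat Y$ solve (30) with $\pi_k=\hat\pi_k$, $\rho=0$, and $\hat Y(0)=-I$. Then define the smooth functions $\hat\pi_{k-1},\dots,\hat\pi_0$ in turn by solving (29), with $\rho=0$, for $\pi_{i-1}$.

Choose the symmetric matrix $P(0)$ with $Y(0)=-I$, with $\pi_i(0)=\hat\pi_i(0)$, and with leading $(k+1)\times(k+1)$ block $-\gamma I$. For large $\gamma$, we have $P(0)\prec0$. The matrix $X=-P$ obeys

$$\dot X=-A^\top X-XA-XBB^\top X+Q,\qquad X(0)\succ0.$$

This is a Kalman–Bucy filtering Riccati equation. Its solution stays positive semidefinite and is bounded above by the solution without the quadratic term. Hence $P$ exists on $[0,1]$.

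*Order of vanishing.* Put $\delta_i=\pi_i-\hat\pi_i$ and $\delta=Y-\hat Y$. These functions vanish at zero, and $\rho=-\beta\delta_k$. Near zero, (29) and (30) give

$$|\dot\delta_i|\le c\big(|\delta_{i-1}|+|\delta_i|+|\delta_k|+|\delta|\big)\quad(1\le i\le k),\qquad|\dot\delta|\le c\big(|\delta_k|+|\delta|\big).$$

We claim that $\delta_l,\dots,\delta_k$ and $\delta$ are $O(t^{l+1})$, for $l=0,\dots,k$. This is clear for $l=0$, and each further case follows from the previous one by integrating these inequalities. Thus $\rho=O(t^{k+1})$.

Finally, express the row $\phi(t)=v^\top\Phi(0,t)$ in the new coordinates. It satisfies $\dot\phi=-\phi A_P$. Since $b\in\operatorname{range}B$, (18) gives $\phi_k=\phi b/\beta=O(t^k)$. Moreover,

$$\dot\phi_*=-\phi_k\rho-\phi_*(A_{**}-\Xi Y),\qquad\phi_*(0)=0.$$

Grönwall's inequality yields $\phi_*=O(t^{2k+2})$. Only the rows $*$ of $H$ can be nonzero, so $\phi H=O(t^{2k+2})$. ∎
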